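# Trusting a Selector Safely: The Exact Consistency–Robustness Frontier of Multi-Path Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-path selector favors some prefixes by taking proposal mass from others, without knowing what the neglected prefixes are worth. We determine exactly how far such a choice can be trusted. We study one round of lossless verification of $K\ge2$ i.i.d. draft paths and measure gains over single-path block verification (BV). Guarantees must hold for all vocabularies $\mathcal V$, block lengths $L$ and drafts. Let $d_K=(1-1/K)^{K-1}$.

Given an untrusted prediction of the target, a verifier that reads the target only along the sampled paths can earn a share $1-d_K/K$ of the optimal gain when the prediction is right, and never fall below BV when it is wrong. Any larger share forces, on some instances, losses that are arbitrarily large multiples of the optimal gain, even with $o(L)$ extra target calls. We give the whole frontier in closed form. It ends at the coverage constant $1-d_K$ of Sequential Martingale Selection (SMS).

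The same method repairs SMS-LP1, which can be worse than BV. A wrapper costing $O(|\mathcal V|)$ operations per prefix is never worse than BV and keeps a share $1-d_K(1-d_K)^{K-1}$ of the gain of SMS-LP1 on every target. This share, 96.9% for $K=6$, is optimal.

## 1 Introduction

Speculative decoding accelerates a target language model by verifying cheap draft tokens in parallel (Leviathan et al., 2023; Chen et al., 2023). With $K$ independent draft paths, it is optimal to select one path and apply BV (Sun et al., 2025) to the induced proposal (Thomas & Pal, 2026). The best selector, however, depends on the entire target distribution.

Anonymous (2027) introduces SMS, a family of realizable proposals whose best member earns at least $1-d_K$ of the optimal gain over BV. Finding that member requires continuation values at unvisited prefixes. The practical method, SMS-LP1, drops these values and optimizes one layer at a time. It performs well empirically, but the coverage theorem does not apply to it. A natural improvement is to supply the missing values from a predictor, which may be wrong.

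This raises three questions. *First, what does trust cost?* A selector that commits to one part of the tree may starve a branch that BV would have kept. *Second, can a selector be protected against its own mistakes?* The protection must be realizable from the same $K$ paths, with an exactly computable proposal. *Third, where is the limit?* We want the best trade-off over all lossless verifiers, including those that combine information across paths.

**Contributions.** One inequality, Eq. (4), answers all three.

First, we show that it is necessary (Theorem 3). The hard targets differ from the prediction in a single next-token distribution, and the bound survives $o(L)$ adaptive extra target calls.

Second, we show that it is sufficient (Theorem 6). Our *safeguarded selector* wraps a fixed proposal, SMS-LP1, or greedy multi-path block verification (GBV). At every prefix it retains the larger of two prescribed masses: one follows the wrapped method, and the other protects against its failure.

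Finally, we solve the inequality. This gives the exact frontier for predictions and for GBV (Theorem 7), and the exact cost of repairing SMS-LP1 (Theorem 8).

## 2 Related Work

**Multi-Path Verification.** SpecTr (Sun et al., 2023) gives a $1-1/e$ approximation for a single token. Traversal Verification (Weng et al., 2025) and UniVer (Weng et al., 2026) verify draft trees, and the latter documents a gap to the global optimum. Thomas & Pal (2026) characterize the full-information optimum and propose GBV. We take retained mass, prefix densities and the share-of-gain criterion from Anonymous (2027). To our knowledge, no earlier work determines a consistency–robustness trade-off for verification.

**Algorithms with Predictions.** Such trade-offs go back to Mahdian et al. (2012) and Lykouris & Vassilvitskii (2021). Closest to ours is the tight frontier of Jin & Ma (2022) for two-stage vertex-weighted matching. We borrow their comparison with the advice itself, and the usual device of pairing a predicted future with an adverse one. In matching, the difficulty is an irrevocable first stage. A verifier sees complete paths before it chooses, and the commitment comes instead from losslessness.

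**Martingales Above a Floor.** El Karoui & Meziou (2008) relate American call prices to the smallest martingale, in convex order, that dominates a given process. Our use of call functions as states follows their idea. We combine it with the coupling theorem of Strassen (1965) and with selection by rank, familiar from reduced-form auctions (Border, 1991).

## 3 Preliminaries

**Setup and notation.** The vocabulary $\mathcal V$ is finite, and $K\ge2$ paths of length $L$ are drawn independently from a known draft $q$. The target $p$ is specified by its *rows* $p(\cdot\mid s)$. Write
$$f(u)=1-(1-u)^K,\qquad d=d_K,\qquad D=K-(K-1)d.$$

A verifier $\Phi$ outputs a prefix of one sampled path, of length $\tau$, and one more token. It is *lossless* if, for every $p$, completing the output with target samples to length $L+1$ gives law $p$. All verifiers below are lossless. The retained mass $\mu_\Phi(s)$ is the probability that the accepted prefix begins with $s$. Block efficiency is $J_\Phi=\sum_{|s|\le L}\mu_\Phi(s)=\mathbb E[\tau+1]$.

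A verifier is *online* if it reads target rows only along the sampled paths. A *probe* is an extra target call that returns the rows along one adaptively chosen path. Probes supply information but no new candidates.

**Block verification.** BV is lossless for every proposal $r$ and needs only the rows of $p$ and $r$ along the proposed path (Sun et al., 2025). Its retained mass satisfies (Anonymous, 2027, Eq. (6))
$$\mu_r(\varnothing)=1,\qquad \mu_r(sx)=\min\{r(sx),\ \mu_r(s)p(x\mid s)\}.\tag{1}$$
Put $J(r)=\sum_s\mu_r(s)$. Let $J^\star$ be the maximum of $J(r)$ over the set $\mathcal R_K(q)$ of laws of a path selected from the $K$ candidates. No verifier does better, even with full knowledge of $p$ (Thomas & Pal, 2026, Theorem 4.6).

Define the *ceiling* $\bar\mu$ by Eq. (1) with $Kq(sx)$ in place of $r(sx)$. Call $\mu\ge0$ a *flow* if $\mu(\varnothing)=1$ and $\mu(sx)\le\mu(s)p(x\mid s)$. An *antichain* is a set of prefixes none of which extends another. The next facts are implicit in Thomas & Pal (2026). Appendix A.1 proves them for completeness.

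**Lemma 1 (Retained-Mass Constraints).** *For every verifier, $\mu_\Phi$ is a flow, $\mu_\Phi\le\bar\mu$, and every antichain $T$ satisfies*
$$\mu_\Phi(T)\le f(q(T)).\tag{2}$$
*If a flow satisfies $\mu\le r$ at every prefix, then $\mu\le\mu_r$.*

**SMS.** An SMS proposal has density $r(s)/q(s)=d+(D-d)\alpha_s$. The gates $\alpha_s\in[0,1]$ form a $q$-martingale starting at $1/K$. At each prefix, SMS-LP1 chooses the children's gates to maximize their total retained mass, with a deterministic tie-break.

**Guarantees.** Define the gains $G_\Phi(p)=J_\Phi-J(q)$ and $G^\star(p)=J^\star-J(q)\ge0$. We call $\Phi$

- *$\rho$-robust* if $G_\Phi(p)\ge\rho\,G^\star(p)$ for all $p$, and *safe* if this holds with $\rho=0$;
- *$\gamma$-consistent* for a prediction $\hat p$ if $G_\Phi(\hat p)\ge\gamma\,G^\star(\hat p)$;
- *$\gamma$-faithful* to a method $\Psi$ if $G_\Phi(p)\ge\gamma\,G_\Psi(p)$ for all $p$.

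A combination of guarantees is *attainable* if, for every $\mathcal V$, $L$, $q$ and prediction, some online verifier meets it.

## 4 Hidden Continuations: What Does Trust Cost?

### 4.1 SMS-LP1 Is Not Safe

**Proposition 2 (Failure of One-Layer Optimization).** *Let $z=d(1-1/K)$. For every $L\ge2$ there is an instance on which no verifier gains more than one token over BV, while*
$$J(q)=1+1/K+Lz,\qquad J_{\rm LP1}=2+(L-1)dz.\tag{3}$$

The construction is in Appendix A.2. For $K=6$ and $L=8$, SMS-LP1 produces 2.94 tokens and BV produces 3.85. The ratio tends to $d$ as $L$ grows. Mixing does not help: the loss is unbounded and no other verifier can offset it. Hence running SMS-LP1 with any fixed positive probability is unsafe.

### 4.2 A Constraint on Every Online Verifier

Suppose a method puts mass $m$ on a region of draft mass $u$, where $0\le u\le m\le f(u)$. We call $(u,m)$ *admissible* for $(\gamma,\rho)$ if
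$$(1-\gamma)(m-u)+(1-\rho)(1-m-w)\ \ge\ (1-u-w)^K\quad\text{for } w\in\Big\{\tfrac{1-m}{K},\ 1-m\Big\}.\tag{4}$$

Here the remaining target mass $1-m$ sits on a second region of draft mass $w$. The right side is the probability that all candidates miss both regions. The left side is the total shortfall that the two guarantees allow.

**Theorem 3 (Necessity).** *Let $\gamma\in[0,1]$ and $\rho\in(-\infty,1]$, and allow the verifier $o(L)$ probes.*

1. *If $\rho$-robustness is attainable together with $\gamma$-consistency, or together with $\gamma$-faithfulness to GBV, then $(u,f(u))$ is admissible for every $u\in[0,1]$.*
2. *If $\rho$-robustness is attainable together with $\gamma$-faithfulness to SMS-LP1, then $(u,f(u))$ is admissible for $u\in\{0,1/K\}$.*

Appendix A.3 contains the proof. The prediction makes the first region valuable. An adverse target hides a much longer continuation under one leaf of the second. The verifier rarely sees that leaf, so it must protect the whole second region even when the prediction is correct.

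## 5 Safeguarded Selection: Which Guarantees Are Realizable?

Throughout this section, $0\le\rho\le\gamma\le1$ and prefixes have positive draft probability. A quantity indexed by $s$ is *prefix-local* if it depends on $p$ only through the rows at proper ancestors of $s$.

### 5.1 Advisors

An *advisor* is a prefix-local family of laws $\pi_s$ on $[0,K]$ such that
$$\pi_s=\sum_xq(x\mid s)\,\pi_{sx}$$
and $\pi_\varnothing$ has mean one. Its proposal is $r(s)=q(s)A_s$, where $A_s$ is the mean of $\pi_s$. There are three examples.

- **A fixed proposal** $r\in\mathcal R_K(q)$: $\pi_s$ is the law of $r(X)/q(X)$ for a draft path $X$ conditioned to pass through $s$.
- **SMS-LP1:** $\pi_s=(1-\alpha_s)\delta_d+\alpha_s\delta_D$.
- **GBV:** this method selects the highest path in a lexicographic ranking that orders children by $p(x\mid s)/q(x\mid s)$. The paths through $s$ occupy an interval of draft quantiles. Take $\pi_s$ to be the law of $K\xi^{K-1}$ with $\xi$ uniform on that interval.

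An advisor is *admissible* if, for each $\theta\ge0$, there is an $m\ge\int_{g>\theta}g\,d\pi_\varnothing(g)$ such that $(\pi_\varnothing\{g>\theta\},m)$ is an admissible pair. We aim to retain
$$\mu^\sharp=\max\big\{(1-\gamma)\mu_q+\gamma\mu_r,\ \ (1-\rho)\mu_q+\rho\bar\mu\big\},\tag{5}$$
where the maximum is taken separately at each prefix.

### 5.2 A Local Certificate of Feasibility

Let $R_s=p(s)/q(s)$ and $H=1+\rho(K-1)$. For $\lambda\in[0,K]$, put
$$\kappa(\lambda)=\max\{1-\lambda,\ (H-\lambda)/K,\ 0\}.$$
Set $\varphi_\lambda=0$ for $\lambda<1-\gamma$, and otherwise
$$\varphi_\lambda(g)=\big[(\gamma-\kappa(\lambda))\,g-(\lambda-1+\gamma)\big]_+ .$$
The certificate is the prefix-local function
$$U_s(\lambda)=\kappa(\lambda)R_s+\int\varphi_\lambda\,d\pi_s.\tag{6}$$
Let $Z=K\xi^{K-1}$ with $\xi$ uniform on $[0,1]$.

**Lemma 4 (Certificate).** *For an admissible advisor, every target and every $\lambda\in[0,K]$:*

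*(a) $U_s(\lambda)\ge\sum_xq(x\mid s)U_{sx}(\lambda)$ whenever $|s|<L$;*

*(b) $U_s(\lambda)\ge[\mu^\sharp(s)/q(s)-\lambda]_+$;*

*(c) $U_\varnothing(\lambda)\le\mathbb E[Z-\lambda]_+$.*

The proof is in Appendix B.1. Part (b) says that the state covers present demand, and part (a) that it covers all future demand. Part (c) says that $K$ paths can supply it.

### 5.3 From Certificates to a Selector

The *call function* of a law $\nu$ on $[0,K]$ is $c_\nu(\lambda)=\int[g-\lambda]_+\,d\nu(g)$. We use the following theorem of Strassen (1965): if $c_\nu\le c_{\nu'}$, there is a Markov kernel $P$ with $\nu P=\nu'$ and $\int g'\,P(g,dg')\ge g$ for every $g$. Fix one such kernel for each pair of laws.

Let $\nu_s$ be the law with the largest call function below $U_s$. Let $P_s$ be the kernel from $\sum_xq(x\mid s)\nu_{sx}$ to $\nu_s$, and let $P_*$ be the kernel from $\nu_\varnothing$ to the law of $Z$.

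**Algorithm 1: Safeguarded selection**

1. Set $e_\varnothing(g)=\int g'\,P_*(g,dg')$ and $A'_\varnothing=1$.
2. At each visited prefix $s$ with $|s|<L$, in order of depth, compute the laws $\nu_{sx}$ and the kernel $P_s$. Set $e_{sx}=P_se_s$ and $A'_{sx}=\int e_{sx}\,d\nu_{sx}$.
3. Independently for each candidate $X$, draw a label from $\nu_X$. Pass it through $P_{X_{1:L-1}},\dots,P_\varnothing,P_*$ to obtain a score.
4. Run BV on the highest-scoring candidate, with proposal rows $q(x\mid s)A'_{sx}/A'_s$.

**Lemma 5 (Exact Realization).** *For an admissible advisor, these laws and kernels exist. The selected path has law $r'(s)=q(s)A'_s$, and $r'\ge\mu^\sharp$ at every prefix.*

**Theorem 6 (Safeguarding).** *For an admissible advisor, Algorithm 1 is online and lossless, and it retains at least $\mu^\sharp(s)$ at every prefix, for every target. It is therefore $\gamma$-faithful to the advisor and $\rho$-robust. With SMS-LP1 as the advisor, it uses $O(|\mathcal V|)$ arithmetic operations per visited prefix.*

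Appendices B.2 and B.3 prove these statements. For SMS-LP1, every $\nu_s$ lives on one fixed set of at most seven points. The cost has the same order as that of SMS-LP1, with no extra target evaluation.

## 6 The Frontier: How Far Can Selection Be Improved?

Robustness $\rho$ already implies consistency $\rho$, so it is enough to consider $\rho\le\gamma$.

### 6.1 Untrusted Predictions

**Theorem 7 (Exact Frontier).** *Let $0\le\rho\le\gamma\le1$. Then $\gamma$-consistency and $\rho$-robustness are attainable together if and only if*
$$\gamma\le1-d/K\tag{7}$$
*and*
$$(1-\gamma)(1-y)+(1-\rho)(1-1/K)\,y\ \ge\ y(1-y/K)^K\quad\text{for all }y\in[0,1].\tag{8}$$
*For $\rho=0$, Eq. (7) alone suffices. If Eq. (7) fails, no real $\rho$ is attainable, however negative. These statements are unchanged if $o(L)$ probes are allowed, or if consistency is replaced by faithfulness to GBV.*

The proof is in Appendix C.1. For $\gamma\in[1-d,\,1-d/K]$, the best robustness is given parametrically by
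$$1-\gamma=y^2\Big(1-\frac yK\Big)^{K-1},\qquad 1-\rho=\frac{K}{K-1}\Big(1-\frac yK\Big)^{K-1}\Big(1-\frac{K+1}{K}\,y+y^2\Big),\tag{9}$$
with $y\in(0,1]$. At $y=1$, both shares equal the SMS constant $1-d$. At the other end the frontier drops abruptly: past $\gamma=1-d/K$, the best robustness is $-\infty$.

As $K\to\infty$, the curve tends to
$$\gamma=1-y^2e^{-y},\qquad \rho=1-(1-y+y^2)e^{-y}.$$
Thus safety is compatible with consistency $1-\Theta(1/K)$, whereas the SMS coverage constant stays below $1-1/e$.

### 6.2 Repairing SMS-LP1

**Theorem 8 (Optimal Repair).** *Let $0\le\rho\le\gamma\le1$. Then $\gamma$-faithfulness to SMS-LP1 and $\rho$-robustness are attainable together if and only if*
$$\gamma\le1-d(1-d)^{K-1},\qquad \rho\le1-d,$$
$$(1-\gamma)(1-d)+(1-\rho)\,d\,(1-1/K)\ \ge\ d(1-d/K)^K.\tag{10}$$
*For $\rho=0$, the first condition alone suffices. Algorithm 1 attains every such pair, and $o(L)$ probes do not enlarge the region.*

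Appendix C.2 gives the proof. No online verifier dominates both BV and SMS-LP1 on all instances. The unavoidable sacrifice is, however, exponentially small in $K$.

## 7 Numerical Values

Table 1 evaluates Eqs. (7)–(10). Its entries are worst-case shares of gain over BV, not measurements.

**Table 1: Optimal guarantees for common path budgets.**

| $K$ | SMS coverage $1-d$ | Largest safe consistency | Best $\rho$ at that consistency | SMS-LP1 gain kept, $\rho=0$ | SMS-LP1 gain kept, $\rho=1-d$ |
|---|---|---|---|---|---|
| 2 | 0.500 | 0.750 | 0.353 | 0.750 | 0.688 |
| 4 | 0.578 | 0.895 | 0.335 | 0.918 | 0.764 |
| 6 | 0.598 | 0.933 | 0.305 | 0.969 | 0.782 |
| 8 | 0.607 | 0.951 | 0.282 | 0.988 | 0.790 |

Take $K=6$, the default in Anonymous (2027). One setting of Algorithm 1 is safe and keeps 96.9% of whatever SMS-LP1 gains. Another keeps 78.2% and also earns 59.8% of the optimal gain on every target. The SMS coverage theorem guarantees that last share only for a proposal chosen with full knowledge of the target.

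## 8 Conclusion

A single inequality determines how much of a selector's gain can be kept while protecting against its errors. It gives exact limits for predictions, GBV and SMS-LP1, and one algorithm attains all of them.

**Limitations and Scope.** The results concern one round with i.i.d. paths. The lower bounds use long blocks and large vocabularies, so better trade-offs may exist for a fixed small $L$. For a general prediction, we do not claim that its optimal proposal or the advisor laws can be computed efficiently. We have not measured wall-clock performance.

## A Proofs for the Lower Bounds

### A.1 Proof of Lemma 1

Let $Y\sim p$ be the completed output. The event that $Y$ begins with $s$ and $\tau<|s|$ has probability $p(s)-\mu_\Phi(s)$. On this event, token $|s|+1$ is a fresh target sample. Therefore
$$\Pr(Y\text{ begins with }sx,\ \tau\ge|s|)=p(sx)-\big(p(s)-\mu_\Phi(s)\big)p(x\mid s)=\mu_\Phi(s)p(x\mid s).$$
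The left side is at least $\mu_\Phi(sx)$, so $\mu_\Phi$ is a flow.

The events counted by $\mu_\Phi(T)$ are disjoint, and each requires a candidate to enter $T$. This proves Eq. (2), and in particular $\mu_\Phi(s)\le Kq(s)$. Both remaining claims follow from Eq. (1) by induction on depth. ∎

### A.2 Proof of Proposition 2

The first token is $\mathtt a$ or $\mathtt b$, with $q(\mathtt a)=1/K$ and $p(\mathtt a)=D/K=1-z$. After $\mathtt a$, the target emits a token that the draft never emits. After $\mathtt b$, the target emits $\mathtt 0$, and the draft does so with probability $d$. After $\mathtt{b0}$, both always emit $\mathtt 0$.

Since $q(\mathtt{b0})=z=p(\mathtt b)$, BV retains $1/K$ at $\mathtt a$ and $z$ at each of the $L$ prefixes $\mathtt{b0}^k$. Any verifier retains at most the target mass, so it gains at most $1-z-1/K<1$.

At the root, the densities $A_{\mathtt a}=D$ and $A_{\mathtt b}=d$ reproduce $p$. They are therefore the unique optimum of SMS-LP1. The gate at $\mathtt b$ is zero, so all descendants of $\mathtt b$ have density $d$. Thus SMS-LP1 retains total mass one at depth one, and $dz$ at each later depth. ∎

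### A.3 Proof of Theorem 3

Fix $u\in(0,1)$. Put $m=f(u)$ and $z=1-m$, and take $w\in\{z/K,z\}$. Note that $w\le z<1-u$. Let $n,M,\ell,L$ be positive integers with $L\ge\max\{\ell,3\}$, and let $Q=Q(L)$ bound the number of probes.

**The instance.** The tokens are $\mathtt a,\mathtt b,\mathtt c,\mathtt 0,\bot$ and the integers $1,\dots,\max\{n,M\}$. Every unspecified row emits $\mathtt 0$.

- The draft has $q(\mathtt a)=u$, $q(\mathtt bi)=w/n$ for $i\le n$, and $q(\mathtt{bc})=1-u-w$. After $\mathtt bi$, it is uniform on $j\le M$. It never emits $\bot$.
- The prediction has $\hat p(\mathtt a)=m$ and $\hat p(\mathtt bij)=z/(nM)$. It emits $\bot$ after $\mathtt{a0}^{\ell-1}$ and after every $\mathtt bij$.
- The target $p^{ij}$ equals $\hat p$ except at the single row $\mathtt bij$, where it emits $\mathtt 0$.

Give the verifier the prediction $\hat p$. Write $\hat\mu$ and $\mu^{ij}$ for its retained masses on these targets.

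**The predicted branch.** On $\hat p$, BV retains $u$ at each of the $\ell$ prefixes $\mathtt{a0}^k$ with $k<\ell$. A selector that always prefers $\mathtt a$ retains $f(u)=m$ there. GBV is such a selector, because $m/u>1>z/(1-u)$. For $u=1/K$, SMS-LP1 also retains $m$, by the root calculation in Appendix A.2.

All other prefixes contribute at most $4$ to any verifier. Consistency or faithfulness therefore gives $\ell\hat\mu(\mathtt a)+4\ge\ell((1-\gamma)u+\gamma m)$, that is,
$$\hat\mu(\mathtt a)\ge m-(1-\gamma)(m-u)-4/\ell.\tag{11}$$

**The hidden branch.** On $p^{ij}$, the chain $\mathtt bij\mathtt 0^k$ has $L-2$ prefixes. All others contribute at most $E=\ell+4$. Put $S=(L-2)/(nM)$. The flow inequality gives $\mu^{ij}(\mathtt bij)\le\mu^{ij}(\mathtt bi)/M$. With Eq. (1), this yields
$$J_\Phi\le nS\,\mu^{ij}(\mathtt bi)+E,\qquad J(q)\ge Sw,\qquad J^\star\le Sz+E.$$

For a lower bound on $J^\star$, select the first candidate through $\mathtt bi$ if there is one, and otherwise prefer candidates through $\mathtt b$. Then $r(\mathtt b)=f(1-u)\ge z$, $r(\mathtt bi)=f(w/n)$ and $r(\mathtt bij)=f(w/n)/M$. Hence $J^\star\ge Sz_n$, where $z_n=\min\{z,nf(w/n)\}$. Since $Kw\ge z$, we have $z_n\to z$.

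Robustness means $J_\Phi\ge(1-\rho)J(q)+\rho J^\star$. For either sign of $\rho$, it follows that
$$n\,\mu^{ij}(\mathtt bi)\ge z-(1-\rho)(z-w)-|\rho|(z-z_n)-(1+|\rho|)E/S.\tag{12}$$

**Indistinguishability.** Run the verifier on $\hat p$ and on $p^{ij}$ with the same candidates and internal randomness. The runs agree unless the first one reads row $\mathtt bij$. Each sampled or probed path contains at most one row of this form. So for each $i$, some $j$ has its row read with probability at most $(K+Q)/M$.

For that $j$, we have $\hat\mu(\mathtt bi)\ge\mu^{ij}(\mathtt bi)-(K+Q)/M$. Summing Eq. (12) over $i$ gives
$$\sum_i\hat\mu(\mathtt bi)\ge z-(1-\rho)(z-w)-\varepsilon,\tag{13}$$
where
$$\varepsilon=|\rho|(z-z_n)+(1+|\rho|)\frac{nM(\ell+4)}{L-2}+\frac{n(K+Q)}M.$$
Choose $M=\lceil\sqrt{L(K+Q)}\rceil$. Because $Q=o(L)$, the last two terms vanish as $L\to\infty$ with $n$ and $\ell$ fixed. Then let $n,\ell\to\infty$.

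**The antichain.** By Eq. (2),
$$\hat\mu(\mathtt a)+\sum_i\hat\mu(\mathtt bi)\le1-(1-u-w)^K.$$
Substituting Eqs. (11) and (13) gives Eq. (4). In part 1, the cases $u\in\{0,1\}$ follow by continuity.

It remains to treat $u=0$ in part 2. Eq. (13) uses only robustness, and Eq. (2) bounds its left side by $f(w)$. Take $w=z/K$ and let $u\to0$, so that $z\to1$. This gives $\rho\le1-d$, which is admissibility of $(0,0)$. ∎

## B Proofs for Safeguarded Selection

### B.1 Proof of Lemma 4

Write $\kappa=\kappa(\lambda)$. Since $\rho\le\gamma$, we have $\kappa=1-\lambda$ for $\lambda\le1-\gamma$, and $\kappa\le\gamma$ for $\lambda\ge1-\gamma$. Hence every $\varphi_\lambda$ is nonnegative, nondecreasing and convex.

**Part (a).** We have $\sum_xq(x\mid s)R_{sx}\le R_s$, and $\pi_s$ is the $q$-average of its children.

**Part (b).** Clearly $U_s\ge0$. Write $R=R_s$ and $B=\mu_r(s)/q(s)$. Eq. (1) gives
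$$\mu_q(s)/q(s)\le\min\{1,R\},\qquad B\le\min\{A_s,R\},\qquad\bar\mu(s)/q(s)\le\min\{K,R\}.$$
Let $\psi(R)=(1-\rho)\min\{1,R\}+\rho\min\{K,R\}$. The inequality $\psi(R)-\lambda\le\kappa R$ holds at $R=0,1,K$ by the definition of $\kappa$. It holds everywhere because $\psi$ is linear between these points and constant beyond $K$.

After division by $q(s)$, the second term of Eq. (5) is at most $\psi(R)$. So is the first term when $B\le1$. In both cases the required bound follows.

Now let $B>1$, and let $\beta$ be the first term divided by $q(s)$. Since $R\ge B$,
$$\beta-\lambda-\kappa R\le(\gamma-\kappa)B-(\lambda-1+\gamma).$$
For $\lambda\le1-\gamma$, the right side equals $(1-\gamma-\lambda)(1-B)\le0$. Otherwise it is at most $\varphi_\lambda(A_s)$, which is at most $\int\varphi_\lambda\,d\pi_s$ by Jensen's inequality.

**Part (c).** For every $v\in[0,1]$, restricting to the event $\xi>1-v$ gives
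$$\mathbb E[Z-\lambda]_+\ge f(v)-\lambda v.\tag{14}$$
For $\lambda\le1-\gamma$, we have $U_\varnothing(\lambda)=1-\lambda$, and we take $v=1$.

Otherwise, $\{\varphi_\lambda>0\}$ has the form $\{g>\theta\}$ with $\theta\ge0$, and may be empty. Let $(u,m)$ be its admissible pair and put $z=1-m$. Using $R_\varnothing=1$ and $\gamma\ge\kappa$,
$$U_\varnothing(\lambda)\le\kappa+(\gamma-\kappa)m-(\lambda-1+\gamma)u=\kappa z+m-(1-\gamma)(m-u)-\lambda u.$$
If $\kappa=0$, this is at most $f(u)-\lambda u$.

If $\kappa=1-\lambda$, set $w=z$. If $\kappa=(H-\lambda)/K$, set $w=z/K$. In both cases $\kappa z=z-(1-\rho)(z-w)-\lambda w$. Therefore, by Eq. (4),
$$U_\varnothing(\lambda)\le1-(1-\gamma)(m-u)-(1-\rho)(z-w)-\lambda(u+w)\le f(u+w)-\lambda(u+w).$$
Since $u+w\le1$, Eq. (14) finishes the proof. ∎

### B.2 Proof of Lemma 5

**Existence.** The call functions on $[0,K]$ are exactly the convex functions that vanish at $K$ and have slopes in $[-1,0]$. This class contains zero and is closed under pointwise suprema. Hence a largest member below $U_s$ exists, and $\nu_s$ is prefix-local.

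By Lemma 4(a), the mixture $\sum_xq(x\mid s)\nu_{sx}$ has a call function below $U_s$. By maximality, this call function is also below $c_{\nu_s}$. Strassen's theorem then gives $P_s$. Lemma 4(c) gives $P_*$ in the same way.

**The selected law.** Fix the target. Given that a draft path passes through $s$, its label at depth $|s|$ has law $\nu_s$. This holds at depth $L$ by construction, and at smaller depths by backward induction using $P_s$.

The $K$ scores are therefore independent copies of $Z$, and ties have probability zero. A score $g$ beats the other $K-1$ with probability $\Pr(Z\le g)^{K-1}=g/K$. Summing over candidates,
$$r'(s)=q(s)\,\mathbb E[\text{score}\mid\text{path passes through }s].$$
Given the label $g$ at $s$, the remaining kernels are determined by $s$, and the expected score is $e_s(g)$. Thus $r'(s)=q(s)A'_s$.

**Domination.** No kernel decreases a conditional mean, so $e_s(g)\ge g$ by induction. Hence $A'_s\ge c_{\nu_s}(0)$. The function $[\mu^\sharp(s)/q(s)-\lambda]_+$ is a call function, and it lies below $U_s$ by Lemma 4(b). Maximality gives $c_{\nu_s}(0)\ge\mu^\sharp(s)/q(s)$. ∎

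### B.3 Proof of Theorem 6

All quantities computed at $s$ use only the rows at $s$ and its ancestors, so the algorithm is online. By Lemma 5, BV receives the true proposal rows of the selected path, so it is lossless.

Mixtures and pointwise maxima of flows are flows. Thus $\mu^\sharp$ is a flow, and it vanishes wherever $q$ does. Lemmas 5 and 1 give $\mu_{r'}\ge\mu^\sharp$. Summing the first term of Eq. (5) proves faithfulness. Summing the second proves robustness, because $\sum_s\bar\mu(s)\ge J^\star$.

For the cost, let the advisor be SMS-LP1. The function $\kappa$ bends only at $1-\rho$ and $H$. For each $g\in\{d,D\}$, the expression inside $\varphi_\lambda(g)$ is concave in $\lambda$ and vanishes at $1-\gamma$. Taking its positive part adds at most one further breakpoint. So every $U_s$ is piecewise linear on one grid $\Lambda$, consisting of $0,1-\gamma,1-\rho,H,K$ and at most two more points.

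Interpolating a call function on $\Lambda$ can only raise it, and preserves the bound by $U_s$. Hence $\nu_s$ is supported on $\Lambda$. Each $\nu_{sx}$ and each $P_s$ solves a linear program of constant size, and forming their mixture takes $O(|\mathcal V|)$ operations. The kernel $P_*$ depends only on $K,\gamma,\rho$ and is fixed in advance. ∎

## C Proofs for the Frontier

We first simplify Eq. (4) for $\rho=0$. Its left side minus its right side is concave in $w$. The difference is nonnegative at $w=0$, because $1-m\ge(1-u)^K$. So the condition at $w=1-m$ implies the one at $w=(1-m)/K$. For $m>u$, admissibility at $\rho=0$ is therefore exactly
$$1-\gamma\ge(m-u)^{K-1}.\tag{15}$$
For $m=u$ it is automatic. For every other real $\rho$, Eq. (15) is still the condition at $w=1-m$.

### C.1 Proof of Theorem 7

Take $m=f(u)$, and put $v=1-u$ and $y=v^{K-1}$. Then $m-u=v(1-y)$ and $1-m=vy$.

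Eq. (15) becomes $1-\gamma\ge y(1-y)^{K-1}$. The right side has maximum $d/K$, attained at $y=1/K$. This is Eq. (7). For $w=(1-m)/K$, dividing Eq. (4) by $v$ gives Eq. (8).

Thus Eqs. (7) and (8) say exactly that all pairs $(u,f(u))$ are admissible. Theorem 3 gives necessity, including the claims about probes and negative $\rho$.

For sufficiency, take as advisor a fixed $r\in\mathcal R_K(q)$ that is optimal for $\hat p$. Every set $T$ of complete paths satisfies $r(T)\le f(q(T))$, so this advisor is admissible with $m=f(u)$. Theorem 6 gives robustness and faithfulness to $r$. On $\hat p$, faithfulness is consistency. For GBV, $\pi_\varnothing$ is the law of $Z$, whose upper tails give exactly the pairs $(u,f(u))$, so Theorem 6 applies again. The case $\rho=0$ follows from Eq. (15).

To obtain Eq. (9), let $h(y)=y(1-y/K)^K$. On $[0,1]$,
$$h''(y)=-(1-y/K)^{K-2}\big(2-(K+1)y/K\big)<0.$$
Eq. (8) asks that a line with intercept $1-\gamma$ lie above $h$. The tangent intercept $h-yh'=y^2(1-y/K)^{K-1}$ increases from $0$ to $d$. So for $1-\gamma\in(0,d]$, the lowest such line is a tangent. Its value at $1$ is $h+(1-y)h'$, and equating this with $(1-\rho)(1-1/K)$ gives Eq. (9). ∎

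### C.2 Proof of Theorem 8

The root law of SMS-LP1 has two atoms. Its upper tails give the pairs $(0,0)$, $(1/K,D/K)$ and $(1,1)$, and $D/K=f(1/K)$.

The pair $(1,1)$ is always admissible. The pair $(0,0)$ is admissible exactly when $\rho\le1-d$. For the middle pair,
$$m-u=(1-d)(1-1/K),\qquad 1-m=d(1-1/K).$$
Eq. (15) becomes $1-\gamma\ge d(1-d)^{K-1}$. For $w=(1-m)/K$, we have $1-u-w=(1-1/K)(1-d/K)$, and dividing Eq. (4) by $1-1/K$ gives Eq. (10).

Theorem 3(2) shows that these three conditions are necessary, and Theorem 6 shows that they are sufficient. The case $\rho=0$ follows from Eq. (15). ∎
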